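# How Much Exploration Can Prior Studies Replace? Sharp Regret in Adaptive Experiments with Many Covariate Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much welfare an adaptive experiment can gain from prior studies whose biases are unknown and unrestricted. The experiment runs for a known number $n$ of rounds in at most polynomially many covariate cells, with fixed numbers of treatments and sources. Treatment effects are bounded but may be arbitrarily small. For sub-Gaussian outcomes, we construct a policy whose total regret is at most the Lai–Robbins bound with its logarithm replaced by an explicit index. The remainder is $o(H\log n)$, where $H$ sums the truncated inverse gaps. The index counts the cells in which the sources accurately predict an inferior treatment, and to first order it never exceeds the usual logarithm. For Gaussian outcomes the bound, including its constant, is locally asymptotically minimax among robust policies, over environments in which the sources have a comparable track record. In a two-arm example with uniformly distributed means, independently valid sources of size $n$, and at least $n$ cells, one valid source removes five sixths of a cell's first-order regret on average, and two remove all of it.

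## 1. Introduction

A new experiment is usually preceded by pilots, studies of other populations and expert forecasts. If these sources are valid, fewer participants should have to receive inferior treatments. If they are not, trusting them may keep the best treatment from being discovered. The experimenter would like to know how much exploration such sources can replace when nothing is known about their biases.

Finan and Pouzo (2026) study the estimation side of this problem. In their setting one unit arrives in each covariate cell in each round, and several sources report a mean for every treatment–covariate pair. For fixed biases, they show that Bayesian model averaging exploits unbiased sources and discards the others. They take the assignment rule as given, however, and the cost of an experiment depends on that rule. When sources guide assignment, a new difficulty appears. A source can be right about the treatment being used and wrong about one that has been abandoned, so that further data only seem to confirm it. In a single cell, this rules out any first-order gain for a robust policy.

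This paper characterizes the gain when there are many cells. Without prior sources, the standard cost of an inferior treatment with gap $\Delta$ is about $2\log(n\Delta^2)/\Delta$. We show that $\log(n\Delta^2)$ can be replaced by an index of the form
$$
\ell=\sup_{g,\ t\le \min\{n,H/g\}}\left\{\log_+\frac{ng}{H}+\log_+\frac{t\,g\,K(t,g)}{H}\right\}.
$$
Here $H$ is the sum of inverse gaps over all cells, and $g$ ranges over gaps up to about $\Delta$. The count $K(t,g)$ is the number of *decoys*. These are other cells in which the same treatment is inferior by about $g$, although after $t$ rounds of using it the sources would look as accurate as they do here.

We prove two results, for a known horizon, bounded effects and polynomially many cells. First, for sub-Gaussian outcomes a single policy attains the index up to $o(H\log n)$, without knowing $H$, $K$ or any bound on the biases. Up to the same remainder, it never does worse than the standard bound. Second, for Gaussian outcomes no robust policy attains a smaller constant throughout a small neighborhood of any given environment. This holds even for a policy designed with that environment in mind. Neither result requires a model linking the cells or a minimum effect size.

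The index depends on how long a misleading source stays plausible, as well as on how often the source is wrong. The experimenter can learn this duration only by letting some cells keep using a treatment known to be inferior. After $H/g$ rounds, even one such cell is too expensive. Both the policy and the lower bound are built around this constraint.

**Related literature.** The benchmark is due to Lai and Robbins (1985) and Lai (1987). Graves and Lai (1997) lower it when structure is known to hold. The closest result on untrusted information is that of Cheung and Lyu (2024). They show that in a single bandit, offline data cannot safely improve on the usual upper confidence bound policy unless a bound on the bias is supplied. Lattimore (2015) describes the price of favoring one arm. Wei, Luo and Agarwal (2020) and Cutkosky et al. (2022) obtain gains from hints in contextual and linear bandits, at the level of rates.

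Chan and Hu (2019) show that the Lai–Robbins constant falls when there are polynomially many arms, because a large exploration bill makes rare errors affordable. The first term of our index has the same origin. Learning across unrelated problems goes back to Robbins (1951). Basu et al. (2021) and Hong et al. (2022) study bandits whose tasks follow a hierarchical prior, and Adusumilli, Gu and Tao (2026) study empirical Bayes methods for collections of adaptive experiments. Our policy uses successive elimination (Even-Dar, Mannor and Mansour, 2006) and the guess-and-verify principle of Chernoff (1959). To our knowledge, the index, the method for learning it and the matching lower bound are new.

**Roadmap.** Section 2 introduces the model, and Section 3 gives the policy and the theorems. Section 4 works out an example, and Section 5 concludes. The Appendix contains the proofs.

## 2. Setup

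**The experiment.** There are treatments, or arms, $d\in\{0,\dots,M\}$ with $M\ge1$, and a finite set $\mathbb X$ of cells. In each of $n$ rounds the experimenter assigns one arm in every cell and observes the outcomes. Arm $d$ has mean $\theta(d,x)$ in cell $x$. A policy may randomize and may use past data from all cells.

Let $d^*(x)$ be a best arm, and let $\Delta(d,x)=\theta(d^*(x),x)-\theta(d,x)$ be the gap of arm $d$. If $N(d,x)$ is the number of assignments, the regret is
$$
R=\sum_{x,d}\Delta(d,x)\,\mathbb E N(d,x).
$$

**Prior sources of information.** Sources $s=1,\dots,L$ report arbitrary non-random numbers $\zeta^s(d,x)$. We do not use their reported precisions. The unknown *bias vector* $a(d,x)\in[0,1]^L$ has coordinates
$$
a_s(d,x)=\min\{1,|\theta(d,x)-\zeta^s(d,x)|\}.
$$
Before the experiment, each cell is placed in a *stratum* $\sigma(x)$. Any known partition is allowed. A natural one groups cells by the arms that the sources recommend and by the orders of magnitude of the effects they predict.

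An *environment* $E$ consists of the cells, strata, reports and means. Only the means are unknown.

**The standard benchmark.** Put $\Lambda=\log n$, $\log_+=\max\{0,\log\}$, and
$$
\bar\Delta(d,x)=\max\{\Delta(d,x),n^{-1/2}\},\qquad 
\Delta(x)=\min_{d\ne d^*(x)}\bar\Delta(d,x),\qquad 
H=\sum_x\frac1{\Delta(x)}.
$$
The standard regret is
$$
V^{\rm std}=\sum_x\sum_{d\ne d^*(x)}\frac{2\log(n\Delta(x)^2)}{\bar\Delta(d,x)}.
$$
Using $\bar\Delta(d,x)$ inside the logarithm changes it by $O(H)$. It has order $H\Lambda$ unless nearly all of $H$ comes from gaps of size at most $n^{-1/2+o(1)}$.

## 3. Theoretical Results

**Assumption 1.** Outcomes are independent across rounds and cells, and identically distributed for each pair $(d,x)$. They satisfy $\mathbb E e^{z(Y(d,x)-\theta(d,x))}\le e^{z^2/2}$ for all real $z$.

### 3.1 Asymptotic Framework

We fix $M$ and $L$ and let $n\to\infty$. For $B\ge1$, let $\mathcal E_n(B)$ be the set of environments with at most $n^B$ cells, at most $\Lambda^B$ strata and all gaps at most $B$. Biases are unrestricted.

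A sequence of policies is *robust* if, for every $B$,
$$
\sup_{E\in\mathcal E_n(B)}R/H\le n^{o(1)}.
$$
This is a many-cell version of the Lai–Robbins notion of a uniformly good policy. It is much weaker than matching $V^{\rm std}$.

### 3.2 Decoys and External Validity

Throughout, $g$ and its variants $g'$ and $\tilde g$ denote integer powers of 2. Vector inequalities, and sums of a vector and a scalar, are coordinatewise. The *track record* of the sources is
$$
K(\sigma,d,a,g)=\#\{y:\ \sigma(y)=\sigma,\ \ g\le\Delta(d,y)<2g,\ \ a(d,y)\le a\}.
$$
After $t$ uses of an arm, its biases are known to within about $t^{-1/2}$. For a small slack $\delta>0$, the number of decoys for cell $x$ is therefore defined as
$$
K_x(t,g)=K\big(\sigma(x),\,d^*(x),\,n^\delta[a(d^*(x),x)+t^{-1/2}],\,g\big).
$$
The *exploration index* and the associated regret are
$$
\ell_\delta(x)=\sup_{\substack{g\le n^\delta\Delta(x)\\ 0<t\le\min\{n,H/g\}}}
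\left\{\log_+\frac{ng}H+\log_+\frac{tgK_x(t,g)}H\right\},
\qquad
V_\delta=\sum_x\sum_{d\ne d^*(x)}\frac{2\ell_\delta(x)}{\bar\Delta(d,x)}.
\tag{1}
$$

The intuition is as follows. Collecting $\ell$ units of log-likelihood evidence against an inferior arm costs $2\ell/\Delta$, and a decoy survives this scrutiny with probability about $e^{-\ell}$. Surviving decoys lose $tgK_x(t,g)e^{-\ell}$ in $t$ rounds. Keeping this loss below $H$ gives the second term. The track record cannot be monitored beyond $t=H/g$, and the first term insures against whatever happens from then until round $n$.

Counting the cells' contributions to $H$ gives
$$
K(\sigma,d,a,g)\le 2H\max\{g,n^{-1/2}\}. \tag{2}
$$
Also $H\ge1/\Delta(x)$, and $t\max\{1,ng/H\}\le n$ in (1). Hence
$$
\ell_\delta(x)\le\log(n\Delta(x)^2)+2\delta\Lambda+\log2. \tag{3}
$$

### 3.3 The Policy

Most cells choose an incumbent arm quickly and then check it against its rivals. A vanishing fraction of cells serve on *panels*, which measure the track record and determine how many checks are needed.

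Set $b=\Lambda^{1/2}$, $Q=e^b$, $w=\Lambda^{1/6}$, $\eta=\Lambda^{-1/10}$ and $n_i=\lceil\Lambda^24^i\rceil$. Let $\mathcal G=\{1,\frac12,\dots,2^{-\lfloor\Lambda\rfloor}\}^L$ and $\bar h=\lceil\log_2|\mathbb X|\rceil$. Time is divided into epochs $i=0,1,\dots$ of length $\lceil\Lambda^34^i\rceil$. Every sample mean below uses fresh observations, and everything stops at round $n$. There are two subroutines.

- *Elimination.* In phase $k=0,1,\dots$, sample each remaining arm $\lceil\Lambda^{3/4}4^k\rceil$ times. Discard the arms whose mean trails the largest by more than $10w2^{-k}$. Phases follow one another without regard to epochs.
- *Watching arm $d$ in epoch $i$.* Sample it $n_i$ times. From the mean $\bar Y$, compute $\hat a_s=\min\{1,|\bar Y-\zeta^s(d,x)|\}$ for each source.

A panel is a tuple $(\sigma,d,a,g,k,h)$ with $a\in\mathcal G$, integers $0\le k\le\Lambda$ and $0\le h\le\bar h$, and $2^{-\Lambda}\le g\le\Lambda2^{-k}$. Each cell independently joins at most one panel, choosing each with probability $2^{-h}/Q$. The number of panels is bounded by a power of $\Lambda$, so these probabilities sum to $o(1)$. Cells that join no panel are *ordinary*.

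**Ordinary cells.** Run Elimination until the first phase $k$ in which one arm leads every other sampled arm by at least $2^{-k}$. We call this *screening*, and say that the cell *exits in phase $k$*. The leader is the *incumbent*. The other arms $d'$ sampled in that phase are *challengers*, and $z_{d'}\ge2^{-k}$ are the observed leads. Put
$$
\hat H_k=2^k\,\#\{\text{ordinary cells that exit in phase }k\}.
$$
From then on the cell plays its incumbent by default. In each epoch $i\ge k$ it watches the incumbent. Its *label* for that epoch is the smallest $a\in\mathcal G$ with $a\ge\min\{1,\hat a+2^{-i}\}$.

**Panel cells.** A member of $(\sigma,d,a,g,k,h)$ runs Elimination by default. After the first phase $k'$ with $w2^{-k'}\le g/8$, it estimates the gap of $d$ by that arm's deficit in the last phase in which it was sampled. The member is *admitted* if its stratum is $\sigma$ and this estimate lies in $[g/2,3g]$.

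In each epoch $i\ge i_0:=\max\{k,\log_2(1/g)\}$, while the panel is open, the remaining admitted members watch $d$. A member leaves unless $\hat a\le a+2^{-i}$. At the end of that epoch the panel *closes* permanently if the number of remaining admitted members exceeds
$$
\frac{\hat H_k}{Q\,4^ig}. \tag{4}
$$

**Checks.** Consider an ordinary cell with stratum $\sigma$, incumbent $d$ and exit phase $k$, whose label in epoch $i\ge k$ is $a$. Let $h(g)$ be the smallest $h$ for which $(\sigma,d,a,g,k,h)$ is open at the end of epoch $i$. If there is none, let $h(g)=\bar h$. The cell's target is
$$
\lambda=\max_{2^{-i}\le g\le\Lambda2^{-k}}\log\Big(Q^2\,2^{h(g)}\max\{1,ng/\hat H_k\}\Big). \tag{5}
$$
At the start of epoch $i+1$, the cell performs checks until it has passed at least $\lambda/b$ of them in total.

A check samples the incumbent $n_k$ times and each challenger $d'$ exactly $\lceil2b(1+10\eta)/z_{d'}^2\rceil$ times. It is passed if the incumbent's fresh lead over every $d'$ is at least $(1-4\eta)z_{d'}$. A cell that fails a check restarts Elimination and follows it to the end.

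On $\mathcal E_n(B)$ we have $\lambda=O(\Lambda)$. A cell thus performs $O(b)$ checks in all, and for large $n$ every prescribed operation fits in its epoch. The policy depends on neither $B$ nor $\delta$.

### 3.4 Optimal Regret

**Theorem 1.** *Suppose Assumption 1 holds. For every $B\ge1$ and $\delta\in(0,1)$, the policy of Section 3.3 satisfies*
$$
R\le V_\delta+o(H\Lambda)\qquad\text{uniformly on }\mathcal E_n(B).
$$
*In particular it is robust, and $R\le V^{\rm std}+o(H\Lambda)$ uniformly on $\mathcal E_n(B)$.*

*Proof.* See Appendix A.1.

For the converse we compare environments that differ in few cells and have comparable track records. Primes on $\Delta$, $H$ and $K$ refer to $E'$. For $E\in\mathcal E_n(B)$, let $\mathcal N_\delta(E)$ consist of the $E'\in\mathcal E_n(B+1)$ with the same cells, strata and reports that satisfy two conditions:

1. The cells whose means differ satisfy $\sum[1/\Delta(x)+1/\Delta'(x)]\le\delta H$.
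2. For all arguments, $K'(\sigma,d,a,g)\le3\max\{K(\sigma,d,n^\delta a,\tilde g):g/2\le\tilde g\le n^\delta g\}$.

**Theorem 2.** *Suppose outcomes are independent Gaussians with unit variance. There is a constant $C$, depending only on $M$, with the following property. For every robust policy, $B\ge1$ and $\delta\in(0,1/10)$, and for all large $n$ and all $E\in\mathcal E_n(B)$,*
$$
\sup_{E'\in\mathcal N_{4\delta}(E)}R(E')\ \ge\ V_\delta(E)-C\delta H\Lambda .
$$
*Consequently, for every sequence $E_n\in\mathcal E_n(B)$, every robust policy satisfies*
$$
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_{E'\in\mathcal N_\delta(E_n)}\frac{R(E')}{H(E_n)\Lambda}
\ \ge\ 
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\frac{V_\delta(E_n)}{H(E_n)\Lambda},
\tag{6}
$$
*and the policy of Section 3.3 attains equality.*

*Proof.* See Appendix A.2.

**Remarks.** With one cell, $H=1/\Delta(x)$, so $V_\delta\ge V^{\rm std}$ for large $n$. Moreover $\mathcal N_{4\delta}(E)=\{E\}$. Theorem 2 then says that even a perfect source has no first-order value. The same follows for any robust one-cell rule applied separately in each cell. Gains require pooling evidence about the sources across cells.

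Suppose next that the strata record one source's recommended arm, and that this arm is inferior in $j$ cells. In every cell where the source recommends $d^*(x)$, we have $K_x\le j$, and so
$$
\ell_\delta(x)\le\log_+\big(\max\{j,1\}\,n\Delta(x)/H\big)+\delta\Lambda .
$$
This bound is useful only if errors are rare. The next section shows that the full index gives large gains even when every source is wrong in a constant fraction of cells.

## 4. An Illustration: Sources That Are Valid in Some Cells

Let $M=1$ and $|\mathbb X|=\lfloor n^\beta\rfloor$ with $\beta\ge1/2$. Let all means be independent and uniform on $[0,1]$, with unit-variance Gaussian outcomes.

Each source is valid in each cell with probability $\omega\in(0,1)$, independently. A valid source reports the two means with independent $N(0,1/n)$ errors, so its size is comparable to that of the new experiment. An invalid source reports two independent uniform numbers on $[0,1]$. The experimenter is not told which reports are valid.

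Strata record, for each source, the sign of its predicted effect and the dyadic interval containing its magnitude. Magnitudes below $1/n$ are pooled, as are those above 1. Define
$$
r_m(\gamma)=\max\Big\{0,\ 1-\gamma-\beta,\ 1-(2+m)\gamma-\tfrac m2\min\{1,\beta+\gamma\}\Big\},
$$
$$
c_m=4\int_0^{1/2}r_m(\gamma)\,d\gamma,\qquad
c=\sum_{m=0}^L\binom Lm\omega^m(1-\omega)^{L-m}c_m .
$$

**Proposition 1.** *Averaging over the environment, $\mathbb EV^{\rm std}\sim|\mathbb X|\Lambda^2$, $\mathbb EH\sim|\mathbb X|\Lambda$, and*
$$
\mathbb EV_\delta=(c+O(\delta)+o(1))\,|\mathbb X|\Lambda^2.
$$
*Hence the policy has average regret at most $(c+o(1))|\mathbb X|\Lambda^2$. For any robust policy, the average of its worst regret over $\mathcal N_{4\delta}(E)$ is at least $(c-O(\delta)-o(1))|\mathbb X|\Lambda^2$. If $\beta\ge1$, then*
$$
c_0=1,\qquad c_1=\tfrac16,\qquad c_m=0\quad(m\ge2).
$$

*Proof.* See Appendix A.3.

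The quantity $r_m(\gamma)\Lambda$ is the index of a typical cell with effect $n^{-\gamma}$ and $m$ valid sources. As $\gamma\downarrow0$, each valid source subtracts $\frac12\log\min\{n,|\mathbb X|\}$ from $\log n$, down to the floor $\log_+(n/|\mathbb X|)$. When $|\mathbb X|\ge n$, this discount agrees to first order with the log posterior odds that Finan and Pouzo obtain for an unbiased source against a diffuse one. With fewer cells, only part of those odds is used.

## 5. Concluding Remarks

With many covariate cells, prior studies of unknown validity can replace a first-order share of exploration, while regret stays within $o(H\log n)$ of the standard bound for all biases. For Gaussian outcomes, the index (1) gives that share exactly in the local minimax sense of Theorem 2.

The results have three limits. The guarantees concern total welfare, and an individual misled cell may do much worse than under a standard policy. Optimality is relative to the chosen strata and to neighborhoods defined by the track record, so further structure could permit further gains. Finally, the policy is tuned for the proof. Its remainder vanishes slowly, and we make no claim about its performance in small samples.

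## Appendix A. Proofs

All bounds hold for large $n$, uniformly on $\mathcal E_n(B)$. We write $U\lesssim U'$ if $U\le\Lambda^CU'$ for a constant $C=C(B,M,L)$. A quantity is *negligible* if it is $o(\Lambda^{-C})$ for every $C$. In particular $1/Q$ is negligible, and the numbers of panels and epochs are $\lesssim1$.

### A.1 Proof of Theorem 1

Draw in advance a separate sequence of outcomes for each cell, arm and purpose. The purposes are each phase of each run of Elimination, each watch, each check, and default play. Labels and targets are then defined even for a cell that has failed a check. Neither they nor the states of the panels depend on check outcomes.

Let $\mathcal A$ be the event on which the following hold for all indices $k,i\le\Lambda$.

- Every phase-$k$ mean has error at most $w2^{-k}$.
- Every epoch-$i$ watch mean has error at most $2^{-i}$.
- Every panel $(\sigma,d,a,g,k,h)$ is joined by at least $2^{-h}K/(2Q)-\Lambda^2$ of the cells counted by $K=K(\sigma,d,a,g)$.

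Sub-Gaussian and binomial Chernoff bounds give individual failure probabilities at most $2e^{-\Lambda^{13/12}/2}$, $2e^{-\Lambda^2/2}$ and $e^{-\Lambda^2/4}$. Thus $P(\mathcal A^c)$ is smaller than every power of $1/n$, and $\mathcal A^c$ contributes $o(1)$ to regret. We work on $\mathcal A$, which is independent of the check outcomes.

**Lemma A.1.** *On $\mathcal A$:*

1. *Elimination never discards a best arm. An arm discarded in phase $k$ has gap above $8w2^{-k}$. An arm sampled in phase $k$ has gap at most $24w2^{-k}$.*
2. *Phase $k$ costs $O(\Lambda^{11/12}2^k)$, and a whole run costs $\lesssim1/\Delta(x)$.*
3. *A cell exiting in phase $k$ has $2^k\lesssim1/\Delta(x)$. Hence $\hat H_k\lesssim H$, and all the checks of such a cell cost $\lesssim2^k$.*
4. *Admitted members of $(\sigma,d,a,g,k,h)$ have $\Delta(d,y)\in[g/4,4g]$. Those remaining after the watch of epoch $i$ have $a(d,y)\le a+2^{1-i}$. Members counted by $K(\sigma,d,a,g)$ are admitted and never leave.*
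5. *An epoch-$i$ label $a$ for incumbent $d$ satisfies $a(d,x)\le a\le2a(d,x)+2^{2-i}$.*

*Proof.* A difference of phase means has error at most $2w2^{-k}$. This gives part 1, using $B\le24w$ for $k=0$, and then the cost of a phase.

Phase $k$ starts only if $2^k\le2\sqrt n$. It has zero regret once $24w2^{-k}$ is below the gap between the two best arms. Summing over phases gives part 2.

Screening ends no later than the first phase in which that gap is at least $(2w+1)2^{-k}$. The checks use $\lesssim4^k$ observations on arms with gap $\lesssim2^{-k}$. This gives part 3.

By part 1, a member's gap estimate has error at most $\max\{\Delta(d,y),g\}/4$. Together with $|\hat a_s-a_s(d,y)|\le2^{-i}$, this gives parts 4 and 5. ∎

Call a cell *typical* if, for every $k\le\Lambda$, its phase-$k$ screening means have error at most $\eta2^{-k}$. The probability of being atypical is $\lesssim e^{-\Lambda^{11/20}/2}$, which is negligible. In a typical cell, every screening phase $k$ has $2^k=O(1/\Delta(x))$. If such a cell exits in phase $k$, then its incumbent is the unique best arm, and
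$$
\min_{d\ne d^*(x)}\Delta(d,x)=\Delta(x)\ge2^{-k-1},\qquad |z_{d'}-\Delta(d',x)|\le2\eta2^{-k}. \tag{7}
$$
The equality holds because a completed phase has $\Lambda^{3/4}4^k\le n$.

**Lemma A.2.** *Condition on everything except check outcomes, on $\mathcal A$. A cell with an inferior incumbent passes its first $j$ checks with probability at most $e^{-jb}$. A typical cell fails some check with negligible probability, and each of its checks costs at most*
$$
(1+O(\eta))\sum_{d\ne d^*(x)}\frac{2b}{\bar\Delta(d,x)}+MB .
$$

*Proof.* Write $z=z_{d'}$. Since $z\ge2^{-k}$, the fresh lead over $d'$ is sub-Gaussian with variance proxy at most
$$
\frac{z^2}{2b(1+10\eta)}+\frac{z^2}{\Lambda^2}\le\frac{(1-4\eta)^2z^2}{2b}.
$$
If the incumbent is inferior, a best arm is a challenger. The lead over that arm has negative mean, so it reaches $(1-4\eta)z$ with probability at most $e^{-b}$. The checks are conditionally independent, which gives the first claim.

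In a typical cell each lead has mean at least $(1-2\eta)z$ by (7). Each of the $O(b)$ checks therefore fails with probability at most $Me^{-4\eta^2b}=Me^{-4\Lambda^{3/10}}$. The cost bound follows from (7) and the sample sizes. ∎

We now bound each component of regret.

**Step 1: Panels.** A member's Elimination costs $\lesssim1/\Delta(y)$. Its first watch costs $\lesssim4^{i_0}g\lesssim1/g$, because $g\le\Lambda2^{-k}$. If this watch takes place, then $g\ge2^{-i_0}\ge n^{-1/2}/2$ and $\Delta(d,y)\le4g$. Hence $1/g\le4/\Delta(y)$. Membership has negligible probability, so these costs total $o(H)$ in expectation.

By (4), the watches in each later epoch cost $\lesssim\hat H_k/Q\lesssim H/Q$ per panel. They also total $o(H)$.

**Step 2: Screening and rare events.** Screening in typical cells costs $O(\Lambda^{11/12}H)$ in total. In any ordinary cell, screening, checks and restarted Elimination together cost $\lesssim1/\Delta(x)$. Their expected contribution from cells that are atypical, or that are typical and fail a check, is therefore $o(H)$.

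**Step 3: Playing an inferior incumbent.** Suppose a cell exits in phase $k$ with an incumbent $d$ of gap $G\in[g,2g)$. Such a cell is atypical. Through epoch $i_0=\max\{k,\log_2(1/g)\}$, watches and default play cost
$$
\lesssim4^kG+\min\{1/G,nG\}\lesssim1/\Delta(x).
$$
These costs total $o(H)$ in expectation.

Now fix $i\ge i_0$, and suppose epoch $i+1$ begins, so that $4^i\le n$. We have $2^{-i}\le g\le24w2^{-k}\le\Lambda2^{-k}$, so $g$ appears in (5). Group the cells with inferior incumbents by $(\sigma,d,a,g,k)$, where $a$ is the epoch-$i$ label. By Lemma A.1(5), a group has at most $K=K(\sigma,d,a,g)$ cells. They share the value $h=h(g)$.

If the panel with this $h$ is open, then (4), Lemma A.1(4) and the definition of $\mathcal A$ give
$$
K\lesssim2^h\Big(\frac{\hat H_k}{4^ig}+Q\Big).
$$
If it is not open, then $h=\bar h$, and the same bound holds because $K\le|\mathbb X|\le2^{\bar h}$.

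In epoch $i+1$, a cell watches $d$ or plays it by default only after passing $\lambda/b$ checks. By Lemma A.2 and (5), the group's conditional expected cost is
$$
\lesssim\frac{4^ig\,K}{Q^22^h\max\{1,ng/\hat H_k\}}
\lesssim\frac{\hat H_k+Qng}{Q^2\max\{1,ng/\hat H_k\}}
\lesssim\frac HQ .
$$
The sum over groups and epochs is $o(H)$.

**Step 4: Checks in typical cells.** The cells that exit in a phase $k$ with $\hat H_k<H/Q$ spend $\lesssim H/Q$ on checks in total. Consider instead a typical cell $x$ with $\hat H_k\ge H/Q$. We show that, outside an event of negligible probability, all its targets satisfy
$$
\lambda\le\ell_\delta(x)+8b. \tag{8}
$$

By (7), every $g$ in (5) has $4g\le n^\delta\Delta(x)$. For such $g$, let $g'$ range over the five powers of 2 in $[g/4,4g]$. Define the non-random quantities
$$
D(g)=\max\Big\{1,\ \max_{g'}\sup_{t\le\min\{n,H/g'\}}\frac{tg'K_x(t,g')}H\Big\},
\qquad h^*(g)=\lceil\log_2(Q^4D(g))\rceil .
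$$
Fix a panel with gap $g$ and $h=h^*(g)\le\bar h$, a value $g'$, and an integer $i'\ge0$ with $4^{i'}\le n$. Put $t=\min\{4^{i'},H/g'\}$. Among the cells counted by $K_x(t,g')$, the expected number that join this panel is at most $H/(Q^5tg')$.

By Markov's inequality and a union bound, outside an event of negligible probability this number is at most $H/(Q^4tg')$, simultaneously for all such choices. If $t=H/g'$, the number is then zero. Otherwise it is at most $4H/(Q^44^{i'}g)$.

Now take the panel with $h=h^*(g)$ that $x$ consults after epoch $i$. By Lemma A.1(4) and (5), any member $y$ remaining after the watch of an epoch $i'\le i$ satisfies
$$
a(d^*(x),y)\le6\,[a(d^*(x),x)+2^{-i'}].
$$
Since $t^{-1/2}\ge2^{-i'}$, this member is counted by one of the five numbers $K_x(t,g')$. So at most $20H/(Q^44^{i'}g)$ members remain. This is below (4), and the panel stays open.

Thus $h(g)\le h^*(g)$, an inequality that is trivial when $h^*(g)>\bar h$. By (1),
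$$
\log D(g)+\log_+(ng/H)\le\ell_\delta(x)+\log4 .
$$
Substituting in (5) and using $\hat H_k\ge H/Q$ proves (8).

The exceptional events contribute $o(H)$, by Lemma A.1(3). Outside them, the cell performs at most $\ell_\delta(x)/b+9$ checks. Lemma A.2, inequality (3) and $|\mathbb X|\le BH$ bound the total cost of these checks by $V_\delta+o(H\Lambda)$.

Steps 1–4 prove the first claim. The second follows from (3), because the policy does not depend on $\delta$. ∎

### A.2 Proof of Theorem 2

We construct two random perturbations of $E$. The first preserves the track record. The second contains decoys that remain plausible until round $n$, and forces the policy to explore. A robust policy cannot tell the two apart.

**Step 1: Parameters.** For each cell $x$, choose $(t,g)$ within 1 of the supremum in (1). Put $\kappa=K_x(t,g)$ and $u=tg\kappa/H$. If $u>2$, then (2) gives $g\ge n^{-1/2}$ and $\kappa\le2Hg$.

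If $u\le2$, call the cell *reset* and replace these choices by
$$
g\in[\Delta(x),2\Delta(x)),\qquad t=H/g,\qquad \kappa=u=1 .
$$
Drop a reset cell if $t>n$. For every other cell put $\ell^*=\log_+(ng/H)+\log u$, and drop the cell if $\ell^*\le9\delta\Lambda$.

Dropped cells have $\ell_\delta(x)\le10\delta\Lambda+2$. Retained cells satisfy
$$
\ell^*\ge\ell_\delta(x)-\delta\Lambda-2,\qquad \kappa\le2Hg,\qquad g\le n^\delta\Delta(x),\qquad \frac1{2g^2}\le t\le\min\{n,H/g\}.
$$

Set $(\tau,\rho)=(t,1)$ if $ng\le H$, and $(\tau,\rho)=(n,tg/H)$ otherwise. Then $\rho\le1$ and
$$
e^{\ell^*}=\rho\,\tau g\kappa/H\le2\tau g^2 . \tag{9}
$$
Hence $\tau\Delta(x)^2\ge n^{7\delta}/2$. In particular, no gap in a retained cell is affected by the truncation at $n^{-1/2}$.

Put $g_0=n^{-2\delta}g$, which need not be a power of 2, and write $d^*=d^*(x)$. Consider the $L+1$ numbers $4^{-r}n^{-2\delta}t^{-1/2}$, $r=1,\dots,L+1$. Each interval $(e_s/2,2e_s)$, where $e_s=|\theta(d^*,x)-\zeta^s(d^*,x)|$, contains at most one of them. Let $\varepsilon$ be one that lies in none of these intervals. Then $\varepsilon\le g_0\le n^{-\delta}\Delta(x)$.

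**Step 2: Two perturbations.** To *alter $x$ toward $d\ne d^*$*, raise $\theta(d,x)$ to $\theta(d^*,x)+g_0$, and then lower $\theta(d^*,x)$ by $\varepsilon$. Arm $d$ becomes best. Every other arm has gap at least $g_0$, and $d^*$ has gap at most $2g_0$. By the choice of $\varepsilon$, the new bias vector of $d^*$ is at least
$$
\tfrac13[a(d^*,x)+\varepsilon]\ \ge\ \tfrac13\,4^{-L-1}n^{-2\delta}[a(d^*,x)+t^{-1/2}]. \tag{10}
$$

Under $P_1$, retained cells are altered independently. Cell $x$ is altered toward at most one arm, and each $d\ne d^*$ has probability
$$
\pi_x=\frac{n^{-3\delta}\kappa}{H\Delta(x)}\le2n^{-2\delta}.
$$
Each altered cell with $ng>H$ is also *marked* with probability $\rho$, independently. Marks have no effect under $P_1$. Under $P_2$, the alterations and marks have the same law, but marked cells do not have $\theta(d^*,x)$ lowered.

All resulting environments lie in $\mathcal E_n(B+1)$. Let $W=\sum_{x\text{ altered}}2/g_0$. It bounds the sum in condition 1 of the definition of $\mathcal N_\delta$, and $H'\le H+W$. Since $\kappa\le2Hg$,
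$$
\mathbb EW\le4Mn^{-\delta}H. \tag{11}
$$
Let $R_x=\sum_d\Delta'(d,x)N(d,x)$ be the realized regret in cell $x$. Robustness gives
$$
\sum_x\mathbb E_jR_x\le n^{o(1)}H,\qquad j=1,2. \tag{12}
$$

**Step 3: The perturbations are indistinguishable.** Regard $P_1$ and $P_2$ as joint laws of alterations, marks and data. Given the alterations, the marks are independent of the data under $P_1$. In an altered cell, $N(d^*,x)\le R_x/g_0$. The chain rule for relative entropy therefore gives
$$
\mathrm{KL}(P_1\|P_2)\le\sum_{x:\,ng>H}\frac{\rho\,\varepsilon^2}{2g_0}\,\mathbb E_1R_x
\le\frac{n^{-2\delta}}H\sum_x\mathbb E_1R_x=o(1),
$$
where the first sum is over retained cells. By Pinsker's inequality, the total variation distance is $o(1)$.

**Step 4: The second perturbation forces exploration.** By (12), the cells with $\mathbb E_2R_x>n^\delta/\Delta(x)$ have $\sum1/\Delta(x)=o(H)$. Fix any other retained cell and any $d\ne d^*$. Put
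$$
N^\circ=\frac{2(\ell^*-8\delta\Lambda)}{\Delta(d,x)^2}.
$$
Since $\ell^*=O(\Lambda)$ and $\tau\Delta(x)^2\ge n^{7\delta}/2$, we have $N^\circ=o(\tau)$. Let $A$ be the event that $d$ is assigned in cell $x$ at most $N^\circ$ times in the first $\lfloor\tau\rfloor$ rounds.

Let $P$ be $P_2$ conditioned on $x$ being unaltered. Let $P'$ be $P_2$ conditioned on $x$ being altered toward $d$, and also marked if $ng>H$. The latter conditioning event has probability $\pi_x\rho$. By (9),
$$
\frac{n^\delta}{\Delta(x)}\ \ge\ \mathbb E_2R_x\ \ge\ \pi_x\rho\,\frac{\tau g_0}2\,P'(A)=\frac{n^{-5\delta}e^{\ell^*}}{2\Delta(x)}P'(A).
$$
Thus $P'(A)\le2n^{6\delta}e^{-\ell^*}$.

We now use the change of measure of Lai and Robbins (1985). The means of the other cells have the same law under $P$ and $P'$. In cell $x$, the mean of $d$ differs by $v=\Delta(d,x)+g_0\le(1+n^{-\delta})\Delta(d,x)$. The mean of $d^*$ differs by a number $v'\in\{0,\varepsilon\}$ with $\tau v'^2\le1$.

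Up to round $\lfloor\tau\rfloor$, the log-likelihood ratio $\log(dP/dP')$ is a sum of two Gaussian random walks, evaluated at the two arms' sample sizes. Their drifts are $v^2/2$ and $v'^2/2$ per step, and their variances are $v^2$ and $v'^2$. By Kolmogorov's maximal inequality, outside an event of $P$-probability $O((N^\circ v^2+1)/(\delta\Lambda)^2)=o(1)$, the log-likelihood ratio on $A$ is at most
$$
N^\circ v^2/2+\delta\Lambda=\ell^*-7\delta\Lambda+o(1).
$$
Consequently $P(A)\le o(1)+O(n^{-\delta})=o(1)$, uniformly in $x$ and $d$.

So with $P_2$-probability $1-o(1)$, cell $x$ is unaltered and $N(d,x)>N^\circ$. By Step 3 the same holds under $P_1$. We sum over $x$ and $d$, using the bounds of Step 1 and $\sum_{d\ne d^*}1/\bar\Delta(d,x)\le M/\Delta(x)$. This gives
$$
\sum_x\mathbb E_1R_x\ge V_\delta(E)-20M\delta H\Lambda-o(H\Lambda). \tag{13}
$$

**Step 5: The first perturbation stays in the neighborhood.** By (11), condition 1 for $\mathcal N_{4\delta}(E)$ fails with probability $O(n^{-\delta})$. Since $\sum_x1/(H\Delta(x))=1$, the probability that any reset cell is altered is at most $Mn^{-3\delta}$.

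For condition 2, fix $(\sigma,d,a,g')$. Consider first the cells in which $d$ was already inferior and remains so. Its bias vector is unchanged, and its gap grows by a factor of at most 2. These cells contribute at most $K(\sigma,d,a,g')+K(\sigma,d,a,g'/2)$ to $K'$.

The other contributions come from altered cells with $d^*(x)=d$. Suppose such a cell is not reset and can contribute. Its parameter $g$ then lies in $[g'/2,n^{4\delta}g']$. By (10), its parameter $\kappa$ is at most
$$
\bar K=\max\{K(\sigma,d,n^{4\delta}a/2,\tilde g):\ g'/2\le\tilde g\le n^{4\delta}g'\}.
$$
The expected number of these contributions is at most $Mn^{-3\delta}\bar K$. The number therefore exceeds $\bar K$ with probability at most $Mn^{-3\delta}$.

The new bias vectors have coordinates in $[1/n,1]$ by (10), and the new gaps $\Delta'(d^*,x)$ lie in $[1/n,1]$. So a union bound over $\lesssim1$ tuples with dyadic $a$ suffices. Rounding a general $a$ up to a dyadic vector costs the factor 2 reserved in $\bar K$.

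It follows that $E'\notin\mathcal N_{4\delta}(E)$ has $P_1$-probability $\lesssim n^{-\delta}$. By robustness, $H'\le H+W$ and (11), this event contributes at most $n^{-\delta+o(1)}H$ to the left side of (13). This proves the first claim with $C=21M$. Inequality (6) follows, and its limits in $\delta$ exist by monotonicity.

**Step 6: Equality.** Let $\delta<1/2$ and $E'\in\mathcal N_\delta(E)$. Then $|H'-H|\le\delta H$. By (3), the cells whose means differ contribute $O(\delta H\Lambda)$ to $V_\delta(E')$.

In any other cell, take a pair $(t,g)$ allowed in (1) for $E'$. Choose $\tilde g$ attaining the maximum in condition 2, and set $\tilde t=tg/(4\tilde g)$. Then $\tilde t\le t$, $\tilde t\tilde g\le H$ and $\tilde g\le n^{2\delta}\Delta(x)$. So $(\tilde t,\tilde g)$ is allowed for $E$ with slack $2\delta$, and its value in (1) is smaller by at most $O(1)$. Hence
$$
V_\delta(E')\le V_{2\delta}(E)+O(\delta H\Lambda)+O(H).
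$$
Theorem 1, applied on $\mathcal E_n(B+1)$, gives equality in (6). ∎

### A.3 Proof of Proposition 1

Write $X=|\mathbb X|$. The absolute effect $\Delta$ has density $2(1-\Delta)$ on $[0,1]$. Substituting $\Delta=n^{-\gamma}$ gives the claims about $\mathbb EH$ and $\mathbb EV^{\rm std}$. By (3), cells with $\gamma\notin[\delta,\frac12-\delta]$ contribute $(O(\delta)+o(1))X\Lambda^2$ to $\mathbb EV_\delta$.

Condition on a cell $x$ with $\gamma\in[\delta,\frac12-\delta]$ and $m$ valid sources. With probability $1-o(1)$, uniformly in $\gamma$, the following hold.

- $X\le H\le\Lambda^2X$.
- The valid sources have errors at most $\Lambda n^{-1/2}$, so they predict the effect up to a factor $1+o(1)$.
- The invalid sources have biases and predicted effects of magnitude at least $1/\Lambda$.

We count decoys. In a decoy, each of the $m$ sources valid in $x$ predicts that an inferior arm is better by at least $\Delta/4$. This has probability smaller than every power of $1/n$ if the source is valid there too. We may therefore assume that all $m$ are invalid in every decoy.

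For $1\le t\le n$, one such invalid report meets the stratum and bias requirements with probability at most $n^{O(\delta)}\Delta t^{-1/2}$. The probability is at least a constant times $\Delta t^{-1/2}$ when the decoy's means lie in $[1/3,2/3]$. For each of the other sources the bias requirement is void, and the stratum requirement has probability between a constant times $1/\Lambda$ and 1.

Thus the number of decoys is binomial with mean at most $n^{O(\delta)}Xg(\Delta t^{-1/2})^m$. For $g\in[\Delta,2\Delta)$, its mean is also at least $n^{-O(\delta)}Xg(\Delta t^{-1/2})^m$.

By (2), pairs with $t<1$ or $g<n^{-1/2}$ contribute $O(1)$ to the second term of (1). For the remaining pairs, apply Markov's inequality on a dyadic grid of $(t,g)$. With probability $1-o(1)$, $\ell_\delta(x)$ is then at most $O(\delta\Lambda)$ plus
$$
\sup_{g\le\Delta,\ 1\le t\le\min\{n,X/g\}}\Big\{\log_+\frac{ng}X+\log_+\big(t^{1-m/2}g^2\Delta^m\big)\Big\}=r_m(\gamma)\Lambda+O(1).
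$$
To evaluate this supremum, note that the second term vanishes if $m\ge2$ and increases in $t$ if $m\le1$. At $t=\min\{n,X/g\}$, the whole expression is nondecreasing in $g$.

For the reverse inequality, take $g\in[\Delta,2\Delta)$ and $t=\min\{n,X/g\}$. Whenever the second term exceeds a sufficiently large multiple of $\delta\Lambda$, the binomial mean exceeds $n^\delta$, because $tg\le X$. The count is then at least half its mean with probability $1-o(1)$.

Hence $\ell_\delta(x)=(r_m(\gamma)+O(\delta))\Lambda$ with probability $1-o(1)$, and (3) controls the complementary event. Integrating $2\ell_\delta(x)/\Delta$ against the density of $\Delta$, and averaging over $m$, gives the formula for $\mathbb EV_\delta$. The two regret statements follow by taking expectations in Theorems 1 and 2, which hold uniformly.

Finally, let $\beta\ge1$. Then $r_0=1-2\gamma$, $r_1=\max\{0,\frac12-3\gamma\}$, and $r_m=0$ for $m\ge2$. Integration gives $c_0=1$, $c_1=1/6$ and $c_m=0$. ∎
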